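\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[width=15.5cm,height=21cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\ka}{\varkappa}
\newcommand{\tht}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
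\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sm}[1]{\langle #1\rangle}

\title{Eigenvalues of the laplacian matrices\\ of the cycles with several weighted edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider cycles of large order $n$ in which $m$ edges have fixed real weights, different from $0$ and $1$, and the remaining edges have weight $1$.
For $m=1$ and a weight $\al\in(0,1)$, Grudsky, Maximenko and Soto-Gonz\'alez approximated the laplacian eigenvalues with error $O_\al(1/n^3)$.
We improve their theorem in three ways.
First, for every $m$, if the vector of distances between the weighted edges moves along a straight line, then every eigenvalue in $(0,4)$ is the sum of a convergent series in $1/n$, with remainders uniform in the index. The eigenvalues outside $[0,4]$ converge exponentially.
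Second, the condition on the distances is sharp: a two-term formula with finitely many continuous coefficient functions exists if and only if the distance vectors lie on finitely many lines.
For arbitrary distances we obtain convergent expansions with oscillating coefficients for pairs of positive eigenvalues bounded away from $4$.
Third, for $m=1$ we give a modified series that converges for all $n\ge3$ and all $\al\in(0,1)$, with remainders independent of $\al$.
No truncation of the unmodified series has error $o(1/n^2)$ uniformly in $\al$.

\medskip
\textbf{Keywords}: eigenvalue, laplacian matrix, weighted cycle, periodic Jacobi matrix, convergent expansion, uniform asymptotics.

\medskip
\textbf{Mathematics Subject Classification (2020)}: 05C50, 15A18, 15B05, 41A60, 47B36.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix $m\ge1$ and real numbers $\al_1,\ldots,\al_m$ different from $0$ and $1$.
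We write $\bN=\{1,2,\ldots\}$, and $\sm{v}$ stands for the sum of the components of a vector $v$.
Given $\ell\in\bN^m$ with $n\eqdef\sm{\ell}\ge3$, take the cycle with vertex set $\bZ/n\bZ$.
The edge $\{k,k+1\}$ gets the weight $w_k=\al_i$ if $k=\ell_1+\dots+\ell_i$, and the weight $w_k=1$ otherwise.
Thus $\ell$ lists the distances between consecutive weighted edges.
Let $L_\ell$ be the laplacian matrix of this graph. For instance,
\[
L_{(2,3)}=
\begin{bmatrix}
1+\al_2&-1&0&0&-\al_2\\
-1&1+\al_1&-\al_1&0&0\\
0&-\al_1&1+\al_1&-1&0\\
0&0&-1&2&-1\\
-\al_2&0&0&-1&1+\al_2
\end{bmatrix}.
\]
Its eigenvalues are denoted by $\la_{\ell,1}\le\dots\le\la_{\ell,n}$. Put
\[
g(x)\eqdef2-2\cos x,\qquad d_{n,j}\eqdef\frac{(j-1)\pi}{n}.
\]

Grudsky, Maximenko and Soto-Gonz\'alez~\cite{GMS2022} studied the case $m=1$, $\al=\al_1\in(0,1)$.
There $\la_{n,j}=g(d_{n,j})$ for odd $j$.
For even $j$, one has $\la_{n,j}=g(x)$, where $x$ is the solution in $(0,\pi)$ of
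\begin{equation}\label{eq:old_main}
x=d_{n,j}+\frac{\eta_\al(x)}{n},\qquad
\eta_\al(x)\eqdef2\arctan\Bigl(\ka_\al\cot\frac x2\Bigr),\qquad
\ka_\al\eqdef\frac{\al}{1-\al}.
\end{equation}
From this equation they deduced~\cite[Theorem 4]{GMS2022} that, uniformly in even $j$,
\begin{equation}\label{eq:old_asympt}
\la_{n,j}=\Bigl(g+\frac{g'\eta_\al}{n}+\frac{g'\eta_\al\eta_\al'+\frac12g''\eta_\al^2}{n^2}\Bigr)(d_{n,j})+O_\al\Bigl(\frac1{n^3}\Bigr).
\end{equation}
They also pointed out that more terms can be produced by iteration, and observed numerically that the constant in the remainder grows near $\al=0$ and $\al=1$.

The sequel~\cite{GMS2023} proves an analog of~\eqref{eq:old_asympt} for $\al<0$ and analyzes the negative eigenvalue.
The case $\al>1$ is described in~\cite[Remark 1.3]{GMS2023} and left to a companion paper.
Other corner perturbations of tridiagonal Toeplitz matrices are treated in~\cite{GMS2021,BGMS2026}.
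Each of these works deals with a single perturbation, governed by one fixed parameter.

With several weighted edges, new phenomena appear.
The trivial half of the spectrum disappears in general, branches of eigenvalues may cross, and the answer depends on the arithmetic of $\ell$.
We show that if $\ell$ moves along a straight line, then~\eqref{eq:old_asympt} extends to a convergent expansion of all eigenvalues in $(0,4)$.
We then prove a converse, which yields a dichotomy: either $\ell$ stays on finitely many lines and these convergent expansions hold, or the analog of~\eqref{eq:old_asympt} fails already in the term of order $1/n$.
For $m=1$ and $0<\al<1$ we also remove the dependence of the remainder on $\al$.

Several of our tools come from elsewhere.
The transfer matrix description of periodic Jacobi matrices is classical; see, e.g.,~\cite{Ferguson1980}.
The reduction to an equation of type~\eqref{eq:old_main} follows~\cite{GMS2022}.
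The analyticity of the roots in Section~\ref{sec:phases} is a version of Rellich's theorem~\cite[Chapter II]{Kato}.
Grieser~\cite{Grieser2008} described the spectra of manifolds with long cylindrical parts through scattering phases.
Kumar, Mohar, Pragada and Zhan~\cite{KMPZ2023} studied the limits of the extreme adjacency eigenvalues of graphs with long subdivided edges.
The idea of viewing a characteristic function on a torus, and of exploiting the reality of its zeros, comes from quantum graphs; see Barra and Gaspard~\cite{BG2000} and Kurasov and Sarnak~\cite{KS2020}.
Barrera, B\"ottcher, Grudsky and Maximenko~\cite{BBGM2018} found a failure of regular expansions, of a different nature, for a pentadiagonal Toeplitz family.

The theorems are collected in Section~\ref{sec:results}.
Sections~\ref{sec:charpol} and~\ref{sec:phases} prepare the tools.
The proofs are given in Section~\ref{sec:main_eq} (main equations), Section~\ref{sec:asympt} (expansions and outliers), Section~\ref{sec:criterion} (the converse), Section~\ref{sec:arbitrary} (arbitrary distances) and Section~\ref{sec:uniform} (uniformity in the weight).

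\section{Main results}\label{sec:results}

Let $r_i\eqdef1/\al_i-1$, and let $\nu$ be the number of negative weights. Define
\[
B_i(x)\eqdef\begin{bmatrix}1+\xi_i&-\xi_i\\ \xi_i&1-\xi_i\end{bmatrix},\qquad
\xi_i\eqdef\iu r_i\tan\frac x2,\qquad
Z(s)\eqdef\diag(e^{\iu s},e^{-\iu s}),
\]
and, for $\phi\in\bC^m$,
\begin{equation}\label{eq:F}
F(\phi,x)\eqdef\tr\bigl(B_m(x)Z(\phi_m)\cdots B_1(x)Z(\phi_1)\bigr)-2.
\end{equation}
A straight line that contains infinitely many points of $\bN^m$ can be parametrized as
\begin{equation}\label{eq:line}
\ell=n\ga+b,\qquad \ga=p/P,\qquad p\in\bZ_{\ge0}^m,\qquad P=\sm{p}\ge1,\qquad b\in\mathbb{Q}^m,\qquad \sm{b}=0.
\end{equation}
Some $\ga_i$ may vanish. So \eqref{eq:line} includes any fixed block of weighted edges, and also several such blocks placed at rational fractions of the cycle.
In Theorems~\ref{thm:main_eq}--\ref{thm:outliers} the constants depend only on the weights and on the line.

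\begin{thm}[main equations]\label{thm:main_eq}
Fix a line~\eqref{eq:line}.
There are real analytic functions $\eta_{k,\si}\colon[0,\pi]\to\bR$, where $k\in\bZ$ and $\si\in\{+,-\}$, such that $\eta_{k+P,\si}=\eta_{k,\si}$, $\eta_{k,\si}(0)=\pi$, and for $0\le x<\pi$ the zeros of $\theta\mapsto F(\theta\ga+xb,x)$ are the numbers $(2k-1)\pi+\eta_{k,\si}(x)$.
For every $\ell$ on the line with $n$ large enough, the following statements hold.
\begin{enumerate}
\item Call $(k,\si)$ \emph{admissible} if $k\ge1$ and $(2k-1)\pi+\eta_{k,\si}(\pi)<n\pi$. For every admissible pair, the equation
\begin{equation}\label{eq:main}
x=d_{n,2k}+\frac{\eta_{k,\si}(x)}{n}
\end{equation}
has exactly one solution $x_{k,\si}$ in $(0,\pi)$.
\item $\la_{\ell,\nu}<\la_{\ell,\nu+1}=0$, where the inequality is omitted if $\nu=0$.
For every $k\ge1$, those of the eigenvalues $\la_{\ell,\nu+2k}$, $\la_{\ell,\nu+2k+1}$ that exist and are less than $4$ are, up to order, the numbers $g(x_{k,\si})$ with $(k,\si)$ admissible.
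\end{enumerate}
\end{thm}

At most $m$ eigenvalues are $\ge4$, and there are none if all weights belong to $(0,1)$; see Lemma~\ref{lem:rough}.
For an analytic function $\eta$, put
\begin{equation}\label{eq:coef}
c_0[\eta]\eqdef g,\qquad c_q[\eta]\eqdef\frac1{q!}\bigl(g'\eta^q\bigr)^{(q-1)}\quad(q\ge1).
\end{equation}

\begin{thm}[convergent expansion of the eigenvalues]\label{thm:series}
Fix a line~\eqref{eq:line}. There exist $C,K>0$ such that for every $\ell$ on the line with $n\ge2K$, every admissible $(k,\si)$ and every $Q\ge0$,
\[
\left|g(x_{k,\si})-\sum_{q=0}^Q\frac{c_q[\eta_{k,\si}](d_{n,2k})}{n^q}\right|\le C\Bigl(\frac Kn\Bigr)^{Q+1}.
\]
In particular, each eigenvalue in $(0,4)$ equals the sum of the corresponding infinite series.
\end{thm}

For $m=1$ and $0<\al<1$, the two phase functions are $\eta_\al$ and the constant $\pi$ (Remark~\ref{rem:examples}), and the case $Q=2$ gives~\eqref{eq:old_asympt}.

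Next, regard $B_i$ as a function of $z=e^{\iu x}$, so that $\xi_i=r_i(z-1)/(z+1)$. Define the rational function
\[
A(z)\eqdef\tr(B_mY_m\cdots B_1Y_1),\qquad
Y_i\eqdef\begin{cases}\diag(z^{2b_i},1),&\ga_i=0,\\ \diag(0,1),&\ga_i>0.\end{cases}
\]

\begin{thm}[outliers]\label{thm:outliers}
Fix a line~\eqref{eq:line}, and let $z_1,\ldots,z_N$ be the zeros of $A$ in the open unit disk, repeated according to multiplicity. They are real and nonzero.
For $\ell$ on the line and $n$ large enough, $L_\ell$ has exactly $N$ eigenvalues outside $[0,4]$.
They have the form $2-z_a-z_a^{-1}+O(e^{-cn})$, $1\le a\le N$, with some $c>0$.
\end{thm}

We say that an infinite set $\cL\subseteq\bN^m$ is \emph{regular} on a nondegenerate segment $J\subset(0,\pi)$ if there is a finite family $\mathcal{C}$ of continuous functions on $J$ such that
\begin{equation}\label{eq:regular}
\max_{j\colon d_{n,j}\in J}\ \min_{c\in\mathcal{C}}\left|\la_{\ell,j}-g(d_{n,j})-\frac{c(d_{n,j})}{n}\right|=o\Bigl(\frac1n\Bigr)
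\qquad(\ell\in\cL,\ n\to\infty).
\end{equation}
This is a weak requirement, because the choice of $c$ may depend on $\ell$ and $j$ in any manner.

\begin{thm}[criterion for regularity]\label{thm:criterion}
For every infinite $\cL\subseteq\bN^m$, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $\cL$ is regular on some segment $J\subset(0,\pi)$;
\item[(b)] $\cL$ is regular on every segment $J\subset(0,\pi)$;
\item[(c)] $\cL$ is contained in a finite union of straight lines.
\end{enumerate}
\end{thm}

For example, two weighted edges at distance $\lfloor tn\rfloor$, with $0<t<1$, form a regular family exactly when $t$ is rational. At distance $\lfloor\sqrt n\rfloor$ they do not form one.

Away from the point $4$, convergent expansions survive for arbitrary $\ell$ if the coefficients are allowed to oscillate.
Let $\bT\eqdef\bR/2\pi\bZ$ and, for $0<\de<\pi$,
\[
\cP_\de\eqdef[0,\pi-\de]\times\{\ga\in[0,1]^m\colon\sm{\ga}=1\}\times\{\phi\in\bT^m\colon\sm{\phi}=0\}.
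\]

\begin{thm}[arbitrary distances]\label{thm:arbitrary}
Let $0<\de<\pi$. There are $K>0$ and continuous functions $S_q,D_q$ on $\cP_\de$, depending only on $\de$ and the weights, with $|S_q|,|D_q|\le K^{q+1}$ and the following property.
For every $\ell\in\bN^m$ with $n>K$ and every $k\ge1$ with $d\eqdef2\pi k/n\le\pi-\de$,
\[
\la_{\ell,\nu+2k+1}+\la_{\ell,\nu+2k}=\sum_{q=0}^\infty\frac{S_q(d,\ell/n,d\ell)}{n^q},\qquad
(\la_{\ell,\nu+2k+1}-\la_{\ell,\nu+2k})^2=\sum_{q=0}^\infty\frac{D_q(d,\ell/n,d\ell)}{n^q}.
\]
\end{thm}

Finally, we return to $m=1$ and let the weight vary.
For an integer $k\ge0$ and $\be>0$, denote by $\om_k(\be)$ the unique solution in $(0,\pi)$ of
\begin{equation}\label{eq:omega}
(k\pi+\om)\tan\frac\om2=\be.
\end{equation}
These functions involve neither $n$ nor $\al$. Up to scaling, $k\pi+\om_k$ are the classical frequencies of an interval with Robin boundary conditions~\cite{CJ1959}.

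\begin{thm}[expansion uniform in the weight]\label{thm:uniform}
Let $m=1$, $0<\al<1$, $n\ge3$, and let $j$ be even, $2\le j\le n$. Put
\[
(k,\ka,\mu)\eqdef
\begin{cases}
(j-1,\ \ka_\al,\ \la_{n,j}),&j-1\le n/2,\\
(n-j,\ 1/\ka_\al,\ 4-\la_{n,j}),&j-1>n/2,
\end{cases}
\qquad
\zeta(x)\eqdef\om_k\Bigl(n\ka\,x\cot\frac x2\Bigr).
\]
Then for every $Q\ge0$,
\begin{equation}\label{eq:uniform}
\left|\mu-\sum_{q=0}^Q\frac{c_q[\zeta](k\pi/n)}{n^q}\right|
\le\frac{3.6}{1-2.8/n}\Bigl(\frac{2.8}{n}\Bigr)^{Q+1}.
\end{equation}
\end{thm}

Only one value of $\om_k$ is needed in~\eqref{eq:uniform}. The derivatives of $\zeta$ are obtained from it by means of the identity
\[
\zeta'(x)=\Bigl(\frac1x-\frac1{\sin x}\Bigr)\Big/\Bigl(\frac1{k\pi+\zeta(x)}+\frac1{\sin\zeta(x)}\Bigr).
\]
For $Q=2$ we get a formula of the same shape as~\eqref{eq:old_asympt}, with an absolute constant in $O(1/n^3)$.
Proposition~\ref{prop:not_uniform} shows that this cannot be achieved with $\eta_\al$ in place of $\zeta$, however many terms are taken.

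\section{The characteristic polynomial}\label{sec:charpol}

Let
\[
E(a)\eqdef\begin{bmatrix}1&a\\0&1\end{bmatrix},\qquad
V\eqdef\begin{bmatrix}1&0\\-\la&1\end{bmatrix},\qquad
\Delta_\ell(\la)\eqdef\tr\bigl(E(1/w_n)V\cdots E(1/w_1)V\bigr)-2.
\]
This is a polynomial in $\la$ and $r_1,\ldots,r_m$, so it makes sense for all real $r_i$.

\begin{prop}[the characteristic polynomial of $L_\ell$]\label{prop:charpol}
For all nonzero weights,
\begin{equation}\label{eq:charpol}
\det(\la I_n-L_\ell)=(-1)^n\al_1\cdots\al_m\,\Delta_\ell(\la).
\end{equation}
Moreover, $\Delta_\ell(g(x))=F(x\ell,x)$, $\Delta_\ell(0)=0$ and $\Delta_\ell'(0)=-n(n+\sm{r})$.
\end{prop}

\begin{proof}
In terms of $J_k=w_k(u_{k+1}-u_k)$, the equation $L_\ell u=\la u$ reads $(u_{k+1},J_k)^\top=E(1/w_k)V(u_k,J_{k-1})^\top$.
These matrices have determinant $1$, so a nonzero periodic solution exists exactly when $\Delta_\ell(\la)=0$.
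The leading term of $\Delta_\ell$ is $(-\la)^n/(w_1\cdots w_n)$.
Hence $\det(\la I_n-L_\ell)=(-1)^nw_1\cdots w_n\Delta_\ell(\la)$ for any nonzero $w_1,\ldots,w_n$ for which the spectrum is simple.
This happens on a nonempty open set of weights (take $w_n$ small and the others close to $1$). Both sides are polynomials in the weights, so~\eqref{eq:charpol} follows.
The values of $\Delta_\ell$ and $\Delta_\ell'$ at $0$ follow from $E(a)E(a')=E(a+a')$ and $\sum_k1/w_k=n+\sm{r}$.

Put
\[
W\eqdef E(1/2)VE(1/2)=\begin{bmatrix}1-\la/2&1-\la/4\\-\la&1-\la/2\end{bmatrix}.
\]
Conjugation by $E(1/2)$ gives $\Delta_\ell+2=\tr(E(r_m)W^{\ell_m}\cdots E(r_1)W^{\ell_1})$.
For $\la=g(x)$ and $0<x<\pi$, consider the basis $v_\pm=(1,\pm2\iu\tan(x/2))^\top$. Then
\[
Wv_\pm=e^{\pm\iu x}v_\pm,\qquad E(r_i)v_\pm=v_\pm\pm\xi_i(v_++v_-).
\]
So $W$ and $E(r_i)$ are represented by $Z(x)$ and $B_i(x)$.
This proves $\Delta_\ell(g(x))=F(x\ell,x)$, which extends to complex $x$ by analyticity.
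\end{proof}

\begin{lem}[rough localization]\label{lem:rough}
\begin{enumerate}
\item If $m+1<j\le n-m$, then $0<\la_{\ell,j}<4$. If $\la_{\ell,j}=g(\tht)$ with $\tht\in[0,\pi]$, then $|\tht-d_{n,j}|\le m\pi/n$.
\item If $n+\sm{r}>0$, then $L_\ell$ has exactly $\nu$ negative eigenvalues, and $0$ is a simple eigenvalue.
\item If all weights belong to $(0,1)$, then $\la_{\ell,n}<4$.
\end{enumerate}
\end{lem}

\begin{proof}
The laplacian matrix of the unweighted path has eigenvalues $g(d_{n,j})$ and differs from $L_\ell$ by a matrix of rank at most $m$. Interlacing gives statement 1.

The quadratic form of $L_\ell$ is $\sum w_ky_k^2$, where the vector of differences $y_k=u_{k+1}-u_k$ runs through the hyperplane $\sm{y}=0$.
On the whole of $\bR^n$, this form is nondegenerate and has $\nu$ negative squares.
With respect to the form, the hyperplane is the orthogonal complement of $(1/w_k)_k$, and on this vector the form equals $n+\sm{r}>0$. This proves statement 2.

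For weights in $(0,1)$ we have $\sum w_ky_k^2\le\sum y_k^2\le4\|u\|^2$.
Equality in the second step requires $u_{k+1}=-u_k$ for all $k$, and then the first step is strict unless $u=0$.
\end{proof}

\section{Phase functions}\label{sec:phases}

For real $\phi$ and real $x\notin\pi+2\pi\bZ$, all factors in~\eqref{eq:F} belong to the group $SU(1,1)$ of the matrices
$\left[\begin{smallmatrix}a&c\\ \bar c&\bar a\end{smallmatrix}\right]$ with $|a|^2-|c|^2=1$.
In particular, $F$ is real there. We label rows and columns by $+$ and $-$.
The next lemma holds for arbitrary real $r_i$.

\begin{lem}[reality of the zeros]\label{lem:real}
Let $x\in\bR\setminus(\pi+2\pi\bZ)$ and $\phi\in\bR^m$, and let $\ga\ne0$ have nonnegative components.
Put $f(s)=F(\phi+s\ga,x)$. If $f(s)\in[-4,0]$, then $s$ is real. If $f(s)\in(-4,0)$, then also $f'(s)\ne0$.
\end{lem}

\begin{proof}
The group $SU(1,1)$ preserves the form $[v]=|v_+|^2-|v_-|^2$.
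If $\Im s>0$, $\ga_i>0$ and $v\ne0$, then $[Z(\phi_i+s\ga_i)v]<[v]$.
Therefore the product $M$ in~\eqref{eq:F} satisfies $[Mv]<[v]$ for all $v\ne0$, and it has no eigenvalue of modulus $1$.
Since $\det M=1$, we get $\tr M\notin[-2,2]$. For $\Im s<0$ the inequalities are reversed and the conclusion is the same.

If $f(s_0)\in(-4,0)$ and $f'(s_0)=0$, then for small $\eps>0$ one of the equations $f(s)=f(s_0)\pm\eps$ has a nonreal solution. We have just excluded this.
\end{proof}

We will also need the leading coefficient of $F$ in a given direction.
Let $\tau\in\bR^m\setminus\{0\}$, let $i_1<\dots<i_e$ be the indices with $\tau_i\ne0$, and let $\eps_a$ be the sign of $\tau_{i_a}$.
With all indices understood cyclically, put
\begin{equation}\label{eq:blocks}
C_a\eqdef B_{i_{a+1}-1}Z(\phi_{i_{a+1}-1})\cdots Z(\phi_{i_a+1})B_{i_a},
\end{equation}
which reduces to $B_{i_a}$ if $i_{a+1}=i_a+1$.
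Expand every $Z(\phi_{i_a}+u\tau_{i_a})$ into its two diagonal entries.
We see that $F(\phi+u\tau,x)$ is an exponential sum in $u$, with frequencies of modulus at most $\sum|\tau_i|$, and that the coefficient of $\exp(\iu u\sum|\tau_i|)$ is
\begin{equation}\label{eq:top}
\prod_{a=1}^e\exp(\iu\eps_a\phi_{i_a})\,(C_a)_{\eps_{a+1},\eps_a}.
\end{equation}
Diagonal entries of matrices from $SU(1,1)$ do not vanish.
So, for real $\phi$ and $x$, the coefficient~\eqref{eq:top} is nonzero whenever all $\tau_i\ge0$.

\begin{prop}[factorization]\label{prop:factor}
Fix a line~\eqref{eq:line}. There are functions $\theta_{k,\si}$, analytic near $[0,\pi]$ and real on this segment, with $\theta_{k,\si}(0)=2\pi k$ and $\theta_{k+P,\si}=\theta_{k,\si}+2\pi P$, such that
\begin{equation}\label{eq:factor}
F(\theta\ga+xb,x)=a(x)e^{-\iu\theta}\prod_{k=0}^{P-1}\prod_{\si=\pm}\bigl(e^{\iu\theta/P}-e^{\iu\theta_{k,\si}(x)/P}\bigr).
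\end{equation}
Here $a$ is meromorphic, and it is finite and nonzero on $[0,\pi)$. Furthermore,
\begin{equation}\label{eq:separation}
\max_\si\theta_{k,\si}(x)<\min_\si\theta_{k+1,\si}(x)\qquad(k\in\bZ,\ 0\le x<\pi).
\end{equation}
\end{prop}

\begin{proof}
The function $e^{\iu\theta}F(\theta\ga+xb,x)$ is a polynomial in $w=e^{\iu\theta/P}$ with coefficients meromorphic in $x$.
Let $x$ be real and not in $\pi+2\pi\bZ$.
By~\eqref{eq:top}, the polynomial has degree $2P$. Its leading coefficient $a(x)$ is nonzero, and its constant term is $\overline{a(x)}$.
By Lemma~\ref{lem:real}, all its roots lie on the unit circle.
After division by $a(x)$, the coefficients are therefore bounded on the real axis, and so they are analytic at every real point, including $\pi$.

Near a real point $x_0$, each root can be written as $e^{\iu\psi}$ with a convergent Puiseux series $\psi=\sum_{l\ge0}\psi_lt^l$, where $t^e=x-x_0$.
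The sum is real whenever $t^e$ is real. Taking $\arg t=0$ and $\arg t=\pi/e$, we find that $\psi_l$ and $\psi_l\exp(\iu\pi l/e)$ are real.
Thus $\psi_l=0$ unless $e$ divides $l$, and the roots are analytic near $x_0$.
Continuation along $[0,\pi]$ gives $2P$ analytic roots.
At $x=0$ we have $F=2\cos\theta-2$, so each $P$th root of unity occurs twice.
Taking logarithms we obtain~\eqref{eq:factor}.

Inequality~\eqref{eq:separation} holds at $0$. Suppose that it first fails at $x_0<\pi$, for some $k$.
For $x<x_0$, the function $\theta\mapsto F(\theta\ga+xb,x)$ has no zeros between the two sides of~\eqref{eq:separation}.
It is negative there, by continuity from $x=0$.
Its minimum on this interval is a critical value, hence is at most $-4$ by Lemma~\ref{lem:real}.
As $x\to x_0$, the interval shrinks to a zero of $F$. This contradicts the continuity of $F$.
\end{proof}

We define the phase functions by $\eta_{k,\si}\eqdef\theta_{k,\si}-(2k-1)\pi$.

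\begin{remark}\label{rem:examples}
Put $T=\tan(x/2)$. For $m=1$,
\[
F(\theta,x)=-4\sin\frac\theta2\Bigl(\sin\frac\theta2+r_1T\cos\frac\theta2\Bigr),
\]
so the phase functions are $\pi$ and $\pi-2\arctan(r_1T)$. For $0<\al_1<1$, the latter is $\eta_{\al_1}$. For $m=2$,
\[
F(\phi,x)=2\cos\sm{\phi}-2-2(r_1+r_2)T\sin\sm{\phi}+4r_1r_2T^2\sin\phi_1\sin\phi_2.
\]
For two opposite edges, $\ell=(n/2,n/2)$, this gives the phase functions $\pi$ and $\pi-2\arctan(r_1T)-2\arctan(r_2T)$.
\end{remark}

\section{Main equations}\label{sec:main_eq}

\begin{proof}[Proof of Theorem~\ref{thm:main_eq}]
The assertions about $\eta_{k,\si}$ are contained in Proposition~\ref{prop:factor}.
Suppose that $n+\sm{r}>0$ and that $n$ exceeds the maxima of the finitely many functions $|\eta_{k,\si}'|$.
Then $h_{k,\si}(x)\eqdef nx-\theta_{k,\si}(x)$ has a positive derivative on $[0,\pi]$, and $h_{k,\si}(0)=-2\pi k$.
Hence $h_{k,\si}$ has a zero in $(0,\pi)$ exactly when $(k,\si)$ is admissible. This zero is unique and simple, which proves statement 1.

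Put $\theta=nx$ in~\eqref{eq:factor}.
The factor with indices $(k,\si)$ vanishes exactly at the zeros of the functions $h_{k+lP,\si}$, $l\in\bZ$, and it vanishes there to the first order.
Since $g'\ne0$ on $(0,\pi)$, Proposition~\ref{prop:charpol} shows that the eigenvalues in $(0,4)$, with multiplicities, are the numbers $g(x_{k,\si})$.

If $(k,\si)$ is admissible and $k\ge2$, then $h_{k-1,\pm}(x_{k,\si})>0$ by~\eqref{eq:separation}.
Thus both pairs $(k-1,\pm)$ are admissible, and $x_{k-1,\pm}<x_{k,\si}$.
By Lemma~\ref{lem:rough}, exactly $\nu+1$ eigenvalues are nonpositive, and the last of them is a simple zero. Statement 2 follows.
\end{proof}

\section{Asymptotic formulas for the eigenvalues}\label{sec:asympt}

\begin{lem}\label{lem:lagrange}
Let $d\in\bR$, and let $\eta$ be analytic near the disk $|x-d|\le\rho$, with $|\eta|\le M$ on this disk.
If $n>M/\rho$, then $x=d+\eta(x)/n$ has exactly one solution in the disk, and this solution satisfies
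\[
\left|g(x)-\sum_{q=0}^Q\frac{c_q[\eta](d)}{n^q}\right|\le\frac{2\cosh\rho}{1-M/(\rho n)}\Bigl(\frac{M}{\rho n}\Bigr)^{Q+1}\qquad(Q\ge0).
\]
\end{lem}

\begin{proof}
Lagrange's theorem~\cite[\S7.32]{WW} states that for $|h|<\rho/M$ the equation $x=d+h\eta(x)$ has exactly one solution $x(h)$ in the disk, and that $g(x(h))=\sum_qc_q[\eta](d)h^q$.
On the disk, $|g-2|\le2\cosh\rho$.
Cauchy's inequalities give $|c_q[\eta](d)|\le2(M/\rho)^q\cosh\rho$ for $q\ge1$. It remains to sum a geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
There are only $2P$ phase functions. So we can choose $\rho$ and $M$ such that all of them are analytic near the closed $\rho$-neighborhood of $[0,\pi]$ and bounded by $M$ on it.
Take $K\ge M/\rho$ so large that Theorem~\ref{thm:main_eq} applies for $n\ge2K$.
If $(k,\si)$ is admissible, then $\nu+2k\le n$, and therefore $d_{n,2k}\in[0,\pi]$.
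By~\eqref{eq:main}, $|x_{k,\si}-d_{n,2k}|\le M/n<\rho$.
Lemma~\ref{lem:lagrange} gives the result with $C=4\cosh\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outliers}]
The map $z\mapsto2-z-z^{-1}$ takes the punctured unit disk conformally onto $\bC\setminus[0,4]$.
By Proposition~\ref{prop:charpol}, the eigenvalues outside $[0,4]$ correspond, with multiplicities, to the zeros in the unit disk of
\[
G_\ell(z)\eqdef z^nF(x\ell,x)=\tr\bigl(B_m\diag(z^{2\ell_m},1)\cdots B_1\diag(z^{2\ell_1},1)\bigr)-2z^n.
\]
Here $G_\ell(0)=A(0)=\prod(1+r_i)\ne0$. The zeros of $G_\ell$ in the disk are real, because $L_\ell$ is symmetric.
On every smaller disk, $G_\ell-A$ is exponentially small in $n$.
By Rouch\'e's theorem, if $A$ has a zero of order $e$ in the unit disk, then $G_\ell$ has exactly $e$ zeros exponentially close to it. In particular, that zero of $A$ is real.
For large $n$, these account for all zeros of $G_\ell$ in any fixed smaller disk.

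It remains to exclude real zeros near $\pm1$. They correspond to $x=\iu y$ or $x=\pi+\iu y$ with small $y>0$.
There are $y_0,K_1>0$, independent of $n$, such that for $0<y\le y_0$ formula~\eqref{eq:factor} is valid at these points, $a(x)$ is finite and nonzero, and $|\Im\theta_{k,\si}(x)|\le K_1y$.
If $n>K_1$, then $\Im(nx)>\Im\theta_{k,\si}(x)$, and no factor of~\eqref{eq:factor} vanishes at $\theta=nx$.
\end{proof}

For $m=1$, the only possible zero of $A$ is $1/(1-2\al)$. This recovers the limit $4\al^2/(2\al-1)$ from~\cite{GMS2022,GMS2023}.

\section{Criterion for regularity}\label{sec:criterion}

The plan is as follows. If $\cL$ is regular but does not lie on finitely many lines, then $F$ has to be constant in some direction.
The next lemma shows that this is impossible.

\begin{lem}\label{lem:nonconstant}
Let $\ell\in\bN^m$ and $\tau\in\bR^m\setminus\{0\}$.
For all but finitely many $y\in(0,\pi)$, the function $u\mapsto F(y\ell+u\tau,y)$ is not constant.
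\end{lem}

\begin{proof}
We show that the coefficient~\eqref{eq:top}, with $\phi=y\ell$ and $x=y$, is nonzero.
The diagonal entries of $C_a$ never vanish, and the two off-diagonal entries are complex conjugates of each other.
So it suffices to prove that $(C_a)_{-,+}$, which is a rational function of $z=e^{\iu y}$, is not identically zero.

Multiply each factor $Z(y\ell_i)$ in~\eqref{eq:blocks} by $z^{\ell_i}$ and put $z=0$.
This factor becomes $\diag(0,1)$, while $B_i$ becomes
$\left[\begin{smallmatrix}1-r_i&r_i\\-r_i&1+r_i\end{smallmatrix}\right]$.
The entry $(-,+)$ of the resulting product equals
\[
-r_{i_a}\prod_{i_a<i<i_{a+1}}(1+r_i).
\]
It is nonzero because $\al_{i_a}\ne1$ and $1+r_i=1/\al_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Assume (c). After discarding finitely many points, $\cL$ is covered by finitely many lines of the form~\eqref{eq:line}.
If $d_{n,j}\in J$ and $n$ is large, then $0<\la_{\ell,j}<4$ by Lemma~\ref{lem:rough}.
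By Theorem~\ref{thm:main_eq}, $\la_{\ell,j}=g(x_{k,\si})$, where $e\eqdef j-2k\in\{\nu,\nu+1\}$.
Since $d_{n,2k}=d_{n,j}-e\pi/n$, Theorem~\ref{thm:series} gives~\eqref{eq:regular} with the functions $g'\cdot(\eta_{k,\si}-e\pi)$.
Thus (c) implies (b). Clearly (b) implies (a).

Now suppose that (a) holds with $J$ and $\mathcal{C}$, but (c) fails.

\emph{Step 1: a sequence and its torus.}
Choose inductively distinct points $\ell^1,\ell^2,\ldots$ of $\cL$, no three of which are collinear. Then $n_q\eqdef\sm{\ell^q}\to\infty$.
By a diagonal argument, we may assume that $\ell^q/n_q$ converges to some $\ga$, and that for every $\chi\in\bZ^m$ the sequence $\chi\cdot\ell^q$ either is eventually constant or tends to infinity in modulus.

The vectors $\chi$ of the first kind form a subgroup $\Gamma$ of $\bZ^m$.
It is finitely generated, so after dropping some initial terms we may assume that $\chi\cdot\ell^q$ is independent of $q$ for all $\chi\in\Gamma$.
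Let $U\eqdef\Gamma^\perp\subseteq\bR^m$. All differences $\ell^q-\ell^1$ lie in $U$, whence $\dim U\ge2$.
If a nonzero multiple of an integer vector belongs to $\Gamma$, then so does the vector itself. Hence $U^\perp\cap\bZ^m=\Gamma$.
The image $\widetilde U$ of $U$ in $\bT^m$ is therefore a closed subtorus with annihilator $\Gamma$.

For any interval $I$, the mean of $\exp(\iu x\,\chi\cdot(\ell^q-\ell^1))$ over $x\in I$ equals $1$ if $\chi\in\Gamma$, and tends to $0$ otherwise.
By Weyl's criterion, the arcs $\{x(\ell^q-\ell^1)\colon x\in I\}$ become equidistributed in $\widetilde U$.
Letting $I$ shrink, for every $y\in\bR$ and $v\in U$ we find real numbers $x_q\to y$ such that
\begin{equation}\label{eq:approx}
x_q\ell^q\to y\ell^1+v\quad\text{in }\bT^m.
\end{equation}

\emph{Step 2: regularity restricts the zeros of $F$.}
Let $y$ be an interior point of $J$. Consider the finite set
\[
\Xi\eqdef\{\pm\exp(\iu c(y)/g'(y))\colon c\in\mathcal{C}\}.
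\]
We claim that
\begin{equation}\label{eq:claim}
\phi\in y\ell^1+U\quad\text{and}\quad F(\phi,y)=0\qquad\Longrightarrow\qquad e^{\iu\sm{\phi}}\in\Xi.
\end{equation}
Take $x_q\to y$ with $x_q\ell^q\to\phi$ in $\bT^m$, as in~\eqref{eq:approx}. The functions
\[
f_q(s)\eqdef F\bigl((x_q+s/n_q)\ell^q,\ x_q+s/n_q\bigr)
\]
converge locally uniformly on $\bC$ to $F(\phi+s\ga,y)$.
The limit vanishes at $0$, and by Lemma~\ref{lem:real} it is not identically zero.
Hurwitz's theorem gives zeros $s_q\to0$ of $f_q$.
Put $\tht_q\eqdef x_q+s_q/n_q$.
By Proposition~\ref{prop:charpol}, $g(\tht_q)$ is an eigenvalue of $L_{\ell^q}$, say with index $j_q$. In particular, $\tht_q$ is real for large $q$.
Moreover, $e^{\iu n_q\tht_q}\to e^{\iu\sm{\phi}}$.

Let $d_q\eqdef d_{n_q,j_q}$. By Lemma~\ref{lem:rough}, $d_q\to y$.
Along a subsequence, the minimum in~\eqref{eq:regular} is attained at the same function $c$, and so $n_q(g(\tht_q)-g(d_q))\to c(y)$.
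By the mean value theorem, $n_q(\tht_q-d_q)\to c(y)/g'(y)$.
Since $e^{\iu n_qd_q}=\pm1$, we obtain~\eqref{eq:claim}.

\emph{Step 3: a direction in which $F$ is constant.}
As $\dim U\ge2$, there is $\tau\in U\setminus\{0\}$ with $\sm{\tau}=0$.
Put $p\eqdef\ell^q-\ell^1\in U$, with $q>1$ so large that $p_i>0$ for every coordinate $i$ that is unbounded along the sequence.
For any other $i$, the $i$th basis vector belongs to $\Gamma$, and hence $p_i=\tau_i=0$.

For real $u$, consider
\[
e^{\iu\sm{p}s}F(y\ell^1+u\tau+sp,\,y)
\]
as a polynomial in $w=e^{\iu s}$. It has degree $2\sm{p}$, and by Lemma~\ref{lem:real} its roots correspond to real $s$.
By~\eqref{eq:claim}, each root satisfies $e^{\iu n_1y}w^{\sm{p}}\in\Xi$. So the roots belong to a finite set independent of $u$.

The leading coefficient is given by~\eqref{eq:top} for the direction $p$, and it is also independent of $u$.
Indeed, the blocks $C_a$ involve only the coordinates with $p_i=0$, for which $\tau_i=0$, and $\sum_{p_i>0}\tau_i=0$.

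Thus our polynomial ranges over a finite set of polynomials. It depends continuously on $u$, so it does not depend on $u$ at all.
Taking $s=0$, we see that $u\mapsto F(y\ell^1+u\tau,y)$ is constant for every interior point $y$ of $J$.
This contradicts Lemma~\ref{lem:nonconstant}.
\end{proof}

\section{Arbitrary distances}\label{sec:arbitrary}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
For $0\le t\le1$, let $F_t$ and $\Delta_{\ell,t}$ be obtained from $F$ and $\Delta_\ell$ by replacing each $r_i$ with $tr_i$.
For $(d,\ga,\phi)\in\cP_\de$, put
\[
f_{t,h}(s)\eqdef F_t(\phi+s\ga,\ d+hs).
\]
Notice that $f_{0,0}(s)=2\cos s-2$.

\emph{Step 1: a contour.}
By Lemma~\ref{lem:real}, the derivative of $F_t(\cdot,d)$ in the direction $\ga$ does not vanish at the points of $\bT^m$ where $F_t(\cdot,d)=-2$.
By compactness, it is bounded away from zero there, uniformly in $d$, $\ga$, $t$.
So the implicit function theorem continues the solutions $s=\pm\pi/2$ of $f_{0,0}(s)=-2$ to real solutions $\be_\pm$ of $f_{t,0}(s)=-2$, with bounded derivatives in $t$, for all $t\in[0,1]$.
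They are continuous on $\cP_\de\times[0,1]$. Being simple, they never meet, so $\be_-<\be_+$.

Let $\mathcal{O}_t$ be the circle with diameter $[\be_-,\be_+]$.
By Lemma~\ref{lem:real}, $f_{t,0}$ has no zeros on $\mathcal{O}_t$.
Hence the number of its zeros inside $\mathcal{O}_t$ is independent of $t$, and it equals $2$.
By compactness and Rouch\'e's theorem, there is $h_0>0$ such that the same is true for $f_{t,h}$, for all complex $|h|\le h_0$ and all values of the parameters.

Let $s_1,s_2$ be the two zeros for $t=1$. The sums
\[
g(d+hs_1)^e+g(d+hs_2)^e=\frac1{2\pi\iu}\oint_{\mathcal{O}_1}g(d+hs)^e\,\frac{f_{1,h}'(s)}{f_{1,h}(s)}\,ds\qquad(e=1,2)
\]
are analytic in $h$ and jointly continuous in $h$ and the parameters.
The same then holds for the sum and the squared difference of $g(d+hs_1)$ and $g(d+hs_2)$.
Define $S_q$ and $D_q$ as their Taylor coefficients at $h=0$. Cauchy's inequalities give the stated bounds.

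\emph{Step 2: the indices.}
Take $n$ large and put $d=2\pi k/n$, $\ga=\ell/n$, $\phi=d\ell$, $h=1/n$.
Then $f_{t,h}(s)=\Delta_{\ell,t}(g(d+s/n))$.
By~\eqref{eq:charpol}, the roots of $\Delta_{\ell,t}$ are real if all $1+tr_i\ne0$. By Hurwitz's theorem, they are real for every $t$.
The root $0$ is simple for every $t$, since $n+t\sm{r}>0$.

Put $a_\pm(t)\eqdef d+\be_\pm/n$. For large $n$ we have $a_+(t)<\pi$.
The number $g(a_-(t))$ is never a root, so $a_-(t)\ne0$. As $a_-(0)>0$, we get $a_-(t)>0$ for all $t$.
It follows that the number of roots of $\Delta_{\ell,t}$ in $(0,g(a_-(t)))$ does not depend on $t$.
For $t=0$ it equals $2(k-1)$.

For $t=1$, the points $d+s_1/n$ and $d+s_2/n$ have real parts in $(0,\pi)$, and $g$ is real at them. Hence they are real.
They give exactly the two roots lying between $g(a_-(1))$ and $g(a_+(1))$.
By Lemma~\ref{lem:rough}, these roots are the eigenvalues with indices $\nu+2k$ and $\nu+2k+1$.
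\end{proof}

\section{Asymptotic formulas uniform in the weight}\label{sec:uniform}

In this section $m=1$ and $0<\al<1$.
The complex singularities of $\eta_\al$ approach $[0,\pi]$ when $\al$ tends to $0$ or $1$.
In contrast, $\zeta$ is analytic and bounded in a fixed disk, as a consequence of the following lemma.

\begin{lem}\label{lem:omega}
For every $k\ge0$, the function $\om_k$ extends analytically to the half-plane $\Re\be>0$, where
\[
0<\Re\om_k(\be)<\pi,\qquad \sinh|\Im\om_k(\be)|\le\tan|\arg\be|.
\]
\end{lem}

\begin{proof}
For $\om=a+\iu b$ in the strip $0<a<\pi$, we have $\tan(\om/2)=(\sin a+\iu\sinh b)/(\cos a+\cosh b)$. So
\[
\Psi(\om)\eqdef\log(k\pi+\om)+\log\tan\frac\om2
\]
is analytic in this strip.
Its derivative $1/(k\pi+\om)+1/\sin\om$ has positive real part.
Integration along segments shows that $\Psi$ is injective (the Noshiro--Warschawski criterion).

Both terms of $\Im\Psi(\om)=\arg(k\pi+\om)+\arctan(\sinh b/\sin a)$ have the sign of $b$. Therefore
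\begin{equation}\label{eq:sinh}
\sinh|b|\le\sin a\,\tan|\Im\Psi(\om)|\qquad\text{if }|\Im\Psi(\om)|<\pi/2.
\end{equation}
The image of $\Psi$ is open and contains $\bR$.
Suppose that, along some sequence of points $\om$, the values $\Psi(\om)$ converge to a point $w$ with $|\Im w|<\pi/2$.
By~\eqref{eq:sinh}, the sequence is bounded and can accumulate on the boundary of the strip only at $0$ or $\pi$.
This is impossible, since $\Re\Psi$ tends to $-\infty$ at $0$ and to $+\infty$ at $\pi$. So $w$ belongs to the image.

By connectedness, the image contains the whole strip $|\Im w|<\pi/2$.
The required extension is $\Psi^{-1}(\log\be)$, and the bound follows from~\eqref{eq:sinh}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $x$ be the solution of~\eqref{eq:old_main}. Put $y=x$ if $j-1\le n/2$, and $y=\pi-x$ otherwise.
We use the identities $g(\pi-x)=4-g(x)$ and $\arctan u+\arctan(1/u)=\pi/2$, $u>0$. In both cases they give
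\[
\mu=g(y),\qquad ny=k\pi+2\arctan\Bigl(\ka\cot\frac y2\Bigr),\qquad d\eqdef\frac{k\pi}{n}\in\Bigl[0,\frac\pi2\Bigr].
\]
The number $\om=ny-k\pi$ belongs to $(0,\pi)$ and satisfies~\eqref{eq:omega} with $\be=n\ka\,y\cot(y/2)$. Hence
\[
y=d+\frac{\zeta(y)}{n},\qquad |y-d|<\frac\pi3.
\]

Let $\rho=3\pi/8$ and let $x$ now be any complex number with $|x-d|\le\rho$, so that $|x|\le7\pi/8$.
The Maclaurin coefficients of $2-x\cot(x/2)$ are nonnegative, and the radius of convergence is $2\pi$. Thus
\[
\Bigl|x\cot\frac x2-2\Bigr|\le2-\frac{7\pi}8\tan\frac\pi{16}<2-\frac{7\pi^2}{128}<\frac32.
\]
Consequently, $\be=n\ka\,x\cot(x/2)$ satisfies $|\arg\be|<\arcsin(3/4)$, whatever the value of $n\ka>0$ is.
By Lemma~\ref{lem:omega}, $\zeta$ is analytic near the disk, and $\sinh|\Im\zeta|<3/\sqrt7<\sinh1$ on it.
Hence $|\zeta|\le M\eqdef\sqrt{\pi^2+1}$.
Since $M/\rho<2.8$ and $2\cosh\rho<3.6$, Lemma~\ref{lem:lagrange} applies for every $n\ge3$ and yields~\eqref{eq:uniform}.
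\end{proof}

\begin{prop}[the unmodified expansion is not uniform]\label{prop:not_uniform}
For every $Q\ge0$,
\[
\liminf_{n\to\infty}\ n^2\sup_{0<\al<1}\left|\la_{n,2}-\sum_{q=0}^Q\frac{c_q[\eta_\al](\pi/n)}{n^q}\right|>0.
\]
\end{prop}

\begin{proof}
Fix $\be>0$ and choose $\al$, depending on $n$, so that $\ka_\al=\be/(2n)$.
Then $n^2g(s/n)\to s^2$ and $\eta_\al(s/n)\to2\arctan(\be/s)$, uniformly on a complex neighborhood of $[\pi,2\pi]$.
By~\eqref{eq:old_main}, $n^2\la_{n,2}\to s^2$, where $s\in(\pi,2\pi)$ satisfies $s=\pi+2\arctan(\be/s)$.
In particular, $H(s^2,\be)=0$, where $H$ is the entire function
\[
H(X,\be)\eqdef\cos\frac{\sqrt X}2+\be\,\frac{\sin(\sqrt X/2)}{\sqrt X}.
\]
On the other hand, $n^2$ times the partial sum tends to
\[
X(\be)\eqdef\pi^2+\sum_{q=1}^Q\frac1{q!}\,\frac{\partial^{q-1}}{\partial s^{q-1}}\Bigl(2s\bigl(2\arctan(\be/s)\bigr)^q\Bigr)\Big|_{s=\pi}.
\]
This expression is real analytic and bounded for $\be\in\bR$, and $X(0)=\pi^2$.
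It suffices to show that the two limits differ for at least one $\be>0$.

Otherwise, $H(X(\be),\be)=0$ for all $\be>0$, and hence for all real $\be$.
Since $H(4\pi^2,\be)=-1$, continuity gives $X(\be)<4\pi^2$ on $\bR$. Therefore
\[
-\be=\sqrt{X(\be)}\,\cot\frac{\sqrt{X(\be)}}2.
\]
The function $\sqrt X\cot(\sqrt X/2)$ is bounded above on bounded subsets of $(-\infty,4\pi^2)$.
Letting $\be\to-\infty$, we reach a contradiction.
\end{proof}

\end{document}
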